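\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def \bE {\mathbb{E}}
\def \bN {\mathbb{N}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \bZ {\mathbb{Z}}
\def \cE {\mathcal{E}}
\def \cF {\mathcal{F}}
\def \cG {\mathcal{G}}
\def \cH {\mathcal{H}}
\def \cO {\mathcal{O}}
\def \cS {\mathcal{S}}
\def \NN {\mathcal{NN}}
\def \Bi {{\boldsymbol{i}}}
\def \Bk {{\boldsymbol{k}}}
\def \Bm {{\boldsymbol{m}}}
\def \Bn {{\boldsymbol{n}}}
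\def \Bt {{\boldsymbol{t}}}
\def \Bu {{\boldsymbol{u}}}
\def \Bx {{\boldsymbol{x}}}
\def \By {{\boldsymbol{y}}}
\def \Bone {{\boldsymbol{1}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Capacity determines the approximation rate of deep neural networks for every activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds for approximation by neural networks with unrestricted weights are proved by bounding the capacity of the networks, and matching constructions are known only for particular activation functions. We prove a converse of the capacity argument for every Borel activation function used together with ReLU. The approximation rate on Sobolev and Besov balls is determined, up to logarithmic factors in the network size, by the pseudo-dimension on inputs with few binary digits. A polynomial lower bound on the error holds if and only if the metric entropy of the networks grows polynomially with their size. In that case the $\gamma$-entropy is automatically polynomial in the size, the dimension and $\log(1/\gamma)$. We also show that a continuous activation gives exponential convergence as soon as the clipped networks of some fixed size are not precompact in $L^1$, or the activation fails to be $C^k$ on a set of positive Hausdorff dimension.
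\end{abstract}

\section{Introduction}

The approximation rates of deep ReLU networks on classical smoothness spaces are now well understood. With $W$ parameters of unrestricted magnitude and precision, these networks approximate the unit ball of a Sobolev or Besov space of smoothness $\mu$ in $d$ variables with error of order $W^{-2\mu/d}$, and this order is optimal \citep{yarotsky2018,yarotsky2020,lu2021,yang2022,siegel2023}. The two halves of this statement have proofs of different kinds. The lower bound is a counting argument: a class that approximates well must have large capacity, as measured by pseudo-dimension or metric entropy \citep{maiorovratsaby1999,achour2022}, and the pseudo-dimension of ReLU networks is $\cO(W^2)$ \citep{goldberg1995}. The upper bound is an explicit construction. It relies on bit extraction \citep{bartlett1998}, and thus on the form of the activation.

For other activation functions, what is known is mainly a list of examples. For the logistic sigmoid, the optimal exponent lies between $2\mu/d$ and $4\mu/d$ \citep{karpinski1997,zhang2024}. Combining ReLU with a suitable periodic function, or with the floor function, gives root-exponential rates \citep{yarotsky2020,shen2021}. Some activations reach arbitrary accuracy with a network of fixed size \citep{maiorovpinkus1999,yarotsky2021,zhang2022}. General bounds on capacity assume that the activation is definable in an o-minimal structure \citep{kratsios2026}, or restrict the magnitude or precision of the parameters \citep{li2026}. In their study of shift-invariant spaces, \citet[Section 5]{yang2022} point out that their lower bounds need not survive for complicated activations, and they relate this to the capacity of the networks. This raises two questions. Which activations admit a lower bound? And can there be an obstruction to approximation other than small capacity? The second question has content, because capacity only says that the networks are numerous. It does not say that any of them is close to a given smooth function. Indeed, \citet{yarotsky2023} exhibits families of sine networks that have infinite VC-dimension and yet satisfy polynomial constraints on regular grids.

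In this paper, we show that the capacity argument has a converse. We allow an arbitrary Borel activation $\rho$, used together with ReLU, and put no restriction on the weights. Let $E(W)$ be the worst-case error of networks of size $W$ on a Sobolev or Besov ball. Our first result is that
\[
\limsup_{W\to\infty}\frac{\log (1/E(W))}{\log W}=\kappa\,\frac{\mu}{d},
\]
where $\kappa=\kappa(\rho)\in[2,\infty]$ is the growth exponent of the pseudo-dimension on inputs with $\log^2W$ binary digits. Hence one number governs all dimensions, smoothness orders and $L^p$ norms.

Our main result concerns the metric entropy $H_d(W,\gamma)$ of the clipped networks in $L^1([0,1]^d)$, whose definition involves no grid and no bound on precision. We prove that
\[
E(W)\ge cW^{-\alpha}\ \text{ for some }c,\alpha>0
\quad\Longleftrightarrow\quad
H_1(W,1/10)\le CW^{\beta}\ \text{ for some }C,\beta>0 .
\]
Moreover, either condition implies that $H_d(W,\gamma)$ is bounded by a polynomial in $W$, $d$ and $\log(1/\gamma)$. For example, a polynomial lower bound for approximating univariate Lipschitz functions, however it is obtained, implies an entropy bound at every scale and in every dimension.

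Finally, we show that continuous activations exhibit a gap. If the clipped networks of one fixed size are not precompact, then $E(W)\le Ce^{-cW}$. The same rate holds whenever $\rho$ fails to be $C^k$, for some $k$, on a set of positive Hausdorff dimension. This covers every non-constant periodic function, every nowhere differentiable function and the Cantor function. To our knowledge, no converse of the capacity argument was previously known for general activations.

Two constructions replace bit extraction as the means of storing data. In the first, a shattered set stores the coordinates of its own points, which turns it into a table for the coefficients of a function in a shift-invariant space. In the second, a single rapidly oscillating network is evaluated on a quasi-random hypergraph, which produces a large table. The second construction shows that a lower bound on the error limits the oscillation of all networks, and this allows us to apply the first one.

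Section \ref{sec:prelim} fixes the notation and the measures of capacity. Section \ref{sec:si} treats shift-invariant spaces, and section \ref{sec:sobolev} contains the results for Sobolev and Besov spaces. Consequences and limitations are discussed in section \ref{sec:discussion}. The longer proofs are given in sections \ref{sec:proof_si}, \ref{sec:proof_entropy} and \ref{sec:proof_exp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\bN=\{1,2,\dots\}$, $[n]=\{0,\dots,n-1\}$ and $\bZ_j^d=[2^j]^d$. The symbol $\log$ denotes the logarithm to base $2$. The ReLU function is $\sigma(t)=\max\{t,0\}$, and $\clip(t)=\sigma(t)-\sigma(t-1)$ is the projection onto $[0,1]$. The norm $\|\cdot\|_p$ is that of $L^p([0,1]^d)$. Constants $C,c>0$ may change from line to line. We denote by $P_j$ the operator that replaces a function on $[0,1]^d$ by its mean on each dyadic cube of side $2^{-j}$. Table \ref{symbols} collects the symbols defined in this section.

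\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
Notation & Definition \\
\hline
$\NN_d(W)$ & Networks with $d$ inputs, size at most $W$, activations $\rho$ and $\sigma$ \\
\hline
$\cH_d(W)$ & The functions $\clip\circ\,\phi$ on $[0,1]^d$ with $\phi\in\NN_d(W)$ \\
\hline
$E(W)$ & Error of $\NN_d(W)$ on a Sobolev or Besov ball, Eq.~(\ref{E(W)}) \\
\hline
$V(W,b)$ & Pseudo-dimension on inputs with $b$ binary digits \\
\hline
$T(W)$ & Length of the longest binary table that can be stored \\
\hline
$H_d(W,\gamma)$ & Metric entropy of $\cH_d(W)$ in $L^1$ at scale $\gamma$ \\
\hline
$\kappa$ & Capacity exponent of $\rho$, Eq.~(\ref{kappa}) \\
\hline
\end{tabular}
\caption{\label{symbols}Main symbols.}
\end{table}

\subsection{Neural networks}

Throughout, $\rho:\bR\to\bR$ is a fixed Borel function. A network with inputs $x_1,\dots,x_d$ is a finite sequence of neurons
\[
z_t=\rho_t\Big(b_t+\sum_{i\le d}a_{ti}x_i+\sum_{u<t}w_{tu}z_u\Big),\qquad \rho_t\in\{\rho,\sigma,\mathrm{id}\},
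\]
some of which are designated as outputs. The weights $a_{ti},w_{tu}$ and the biases $b_t$ are arbitrary real numbers. The \emph{size} is the number of neurons plus the number of nonzero weights. We denote by $\NN_d(W)$ the set of functions $\bR^d\to\bR$ computed by networks of size at most $W$, and by $\cH_d(W)$ the set of functions $\clip\circ\,\phi$ on $[0,1]^d$ with $\phi\in\NN_d(W)$. Sizes add under composition and juxtaposition. Fixing the value of an input, or rescaling and shifting an input, does not increase the size.

\begin{remark}
Mixing $\rho$ with ReLU follows \citet{yarotsky2020} and \citet{shen2021}. Suppose that $\rho$ is continuous and that $\sigma$ is a locally uniform limit of $\rho$-networks of bounded size. Then the ReLU neurons can be eliminated at the cost of a constant factor in size. This holds for the sigmoid, softplus, GELU and many other activations \citep{zhang2024}.
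\end{remark}

We use four standard ReLU constructions.

\begin{lemma}\label{tools}
The following can be done without neurons of type $\rho$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For any $A>0$, map $(i,z_0,\dots,z_{m-1})\in[m]\times[-A,A]^m$ to $z_i$, with size $\cO(m)$ independent of $A$.
\item Map every $t\in[i,i+1/2]$, $i\in[2^j]$, to the binary digits of $i$, with size $\cO(j)$.
\item Compute $\dist(t,\bZ)$ for $t\in[0,2^j]$, with size $\cO(j)$.
\item Approximate $xy$ on $[-2,2]^2$ to accuracy $\epsilon\le1/2$, with size $\cO(\log(1/\epsilon))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The indicator of $i=l$ is $\beta_l=\sigma(i-l+1)-2\sigma(i-l)+\sigma(i-l-1)$, and $\beta_lz_l=\sigma(z_l-A+2A\beta_l)-A\beta_l$. Sum over $l$. (b) The leading digit is $\clip(2t-2^j+1)$. Subtract $2^{j-1}$ times this digit from $t$ and repeat. (c) The map $t\mapsto|t-2^{j-1}|$ halves the range and preserves the distance to $\bZ$. After $j$ such folds, take $\min\{t,1-t\}$. Part (d) is due to \citet{yarotsky2017}.
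\end{proof}

\subsection{Shift-invariant spaces, Sobolev spaces and Besov spaces}

Let $\varphi:\bR^d\to[-1,1]$ be continuous with compact support. As in \citet{yang2022}, $\cS_j(\varphi,M)$ is the set of finite sums
\[
g(\Bx)=\sum_{\Bn\in\bZ^d}c_\Bn\varphi(2^j\Bx-\Bn),\qquad |c_\Bn|<M.
\]
Let $W_\varphi(\epsilon)$ be the least size of a network $\phi_0$ with $|\varphi-\phi_0|\le\epsilon$ on $\bR^d$.

By a \emph{ball} $\cF$ we mean the unit ball of a Sobolev space $W^{\mu,p}(\bR^d)$ with $\mu\in\bN$, or of a Besov space $B^\mu_{p,q}(\bR^d)$ with $\mu>0$, where $1\le p,q\le\infty$. The Besov norm is defined by moduli of smoothness \citep{devore1988}. We need the following facts, which are Lemmas 4.1 and 4.2 and the first step in the proof of Theorem 4.3 of \citet{yang2022}.

\begin{lemma}\label{spline}
Let $\varphi$ be the tensor product B-spline of an order $k\ge3$ with $k>\mu$. Then $W_\varphi(\epsilon)=\cO(\log(1/\epsilon))$. There is $C>0$ such that, for all $f\in\cF$ and $j\in\bN$, some $g\in\cS_j(\varphi,C2^{dj/p})$ satisfies $\|f-g\|_p\le C2^{-\mu j}$.
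\end{lemma}

\subsection{Approximation and capacity}

For a ball $\cF$, we study the error
\begin{equation}\label{E(W)}
E(W):=\cE(\cF,\NN_d(W);L^p([0,1]^d))=\sup_{f\in\cF}\ \inf_{\phi\in\NN_d(W)}\|f-\phi\|_p .
\end{equation}
A class of real functions \emph{shatters} a finite set $X$ if there are thresholds $(\theta_x)_{x\in X}$ such that every $S\subseteq X$ has the form $\{x\in X:\phi(x)>\theta_x\}$ for some $\phi$ in the class. The \emph{pseudo-dimension} on a set $\Omega$ is the supremum of the cardinalities of shattered subsets of $\Omega$.

\begin{definition}[Capacity]
Let $W,b,d\in\bN$ and $0<\gamma\le1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $V(W,b)$ is the maximum, over all $j,d'\in\bN$ with $jd'\le b$, of the pseudo-dimension of $\NN_{d'}(W)$ on $\bZ_j^{d'}$.
\item $T(W)$ is the supremum of all $n$ such that every function $[n]\to\{0,1\}$ is the restriction of a function in $\NN_1(W)$.
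\item $H_d(W,\gamma)$ is the supremum of $\log|\cG|$ over finite sets $\cG\subseteq\cH_d(W)$ whose distinct elements have $L^1$ distance at least $\gamma$.
\end{enumerate}
The \emph{capacity exponent} of $\rho$ is
\begin{equation}\label{kappa}
\kappa:=\limsup_{W\to\infty}\frac{\log V(W,\lceil\log^2W\rceil)}{\log W}.
\end{equation}
\end{definition}

The quantities $T(W)$, $H_d(W,\gamma)$ and $\kappa$ may be infinite. Directly from the definitions,
\begin{equation}\label{TV}
\min\{T(W),2^b\}\le V(W,b)\le2^b .
\end{equation}

\section{Approximation in shift-invariant spaces}\label{sec:si}

To approximate $g\in\cS_j(\varphi,M)$, a network has to find the coefficient $c_\Bn$ from the index $\Bn$. So it needs a long table. A lower bound on $V(W,b)$ seems to give much less. It provides one shattered set $X$, which may be an irregular and very sparse subset of the grid. To use $X$, we must compute its $i$-th point from $i$, and this is again a table.

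The circle can be broken by storing this table in $X$ itself. We attach points of $X$ to the nodes of a binary tree, and label each point by the coordinates of the points attached to its children.

\begin{lemma}[Self-addressing]\label{address}
There is an absolute constant $C$ such that, for all $W,b,k\in\bN$,
\[
V(W,b)\ge2^k\quad\Longrightarrow\quad T(CWbk)\ge b\,2^k .
\]
\end{lemma}
\begin{proof}
Let $\NN_d(W)$ shatter $X\subseteq\bZ_j^d$, where $|X|=2^k$ and $jd\le b$. For $S\subseteq X$, let $\phi_S$ exceed the thresholds exactly on $S$. Then $\phi_S-\phi_{X\setminus S}$ is positive on $S$ and negative on $X\setminus S$. For large $A$, the function $\clip(A(\phi_S-\phi_{X\setminus S}))$ agrees on $X$ with the indicator of $S$. Hence every function $X\to\{0,1\}$ is computed with size $\cO(W)$. A point of $X$ is a linear function of at most $b$ binary digits, so every map $X\to X$ is computed with size $\cO(Wb)$.

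For $0\le l\le k$, choose an injection $a_l:\{0,1\}^l\to X$. By injectivity, there are maps $F_l^0,F_l^1:X\to X$ with
\[
F_l^{\beta}\big(a_{l-1}(v_1,\dots,v_{l-1})\big)=a_l(v_1,\dots,v_{l-1},\beta),\qquad 1\le l\le k,\quad\beta\in\{0,1\}.
\]
Given $v\in\{0,1\}^k$, we start from the constant $a_0$. In step $l$, we apply both $F_l^0$ and $F_l^1$ to the current point, and keep the result indicated by $v_l$, using Lemma \ref{tools}(a). This computes $a_k(v)$ with size $\cO(Wbk)$.

Now let a function $[b2^k]\to\{0,1\}$ be given. By Lemma \ref{tools}(b), we can split its argument into $u\in[b]$ and $v\in\{0,1\}^k$. For each fixed $u$, the required value is a binary function of $a_k(v)\in X$. We compute all these $b$ functions and select the $u$-th. The additional size is $\cO(Wb+k)$.
\end{proof}

Combined with the local structure of shift-invariant spaces, this gives the following bound. Its proof is in section \ref{sec:proof_si}.

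\begin{theorem}[Approximation from capacity]\label{thm:si}
Let $\varphi:\bR^d\to[-1,1]$ be continuous with compact support. There is a constant $C$, depending only on $d$ and the support of $\varphi$, with the following property. If $V(W,b)\ge2^{jd}$ with $j\in\bN$, then for every $g\in\cS_j(\varphi,M)$ and $0<\epsilon\le1/2$ there is a network $\phi$ of size at most $C\big(Wbj\log(1/\epsilon)+W_\varphi(\epsilon)\big)$ such that
\[
|g(\Bx)-\phi(\Bx)|\le CM\epsilon,\qquad \Bx\in[0,1]^d .
\]
\end{theorem}

\section{Application to Sobolev spaces and Besov spaces}\label{sec:sobolev}

\subsection{The approximation rate}

Part (a) of the next theorem is the converse of the capacity argument. Part (b) is the capacity argument itself, in the manner of \citet{maiorovratsaby1999} and \citet{siegel2023}. We include its proof because we need the shattered points to lie on a small grid.

\begin{theorem}\label{thm:rate}
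For every ball $\cF$ there are constants $C,c>0$, independent of $\rho$, such that the following holds for all $W,b\in\bN$ and all integers $n\ge2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $V(W,b)\ge n$, then $E(CWb\log^2n)\le Cn^{-\mu/d}$.
\item If $E(W)<cn^{-\mu/d}$, then $V(W,\lceil\log n\rceil+d+7)\ge n$ and $H_d(W+2,1/10)\ge n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $j=\lfloor(\log n)/d\rfloor$. If $j=0$, the zero network suffices. Otherwise, approximate $f\in\cF$ by the spline $g$ of Lemma \ref{spline}, and apply Theorem \ref{thm:si} with $M=C2^{dj/p}$ and $\epsilon=2^{-(\mu+d)j}$. The total error is $\cO(2^{-\mu j})$ and the size is $\cO(Wbj^2)$.

(b) Let $j$ be the least integer with $m:=2^{jd}\ge100n$, so that $jd\le\log n+d+7$. Fix a smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)^d$ that equals $1$ on a cube $Q$ of measure $1/2$. With $a=c_02^{-\mu j}$ and a small constant $c_0$, the functions
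\[
f_\tau(\Bx)=a\sum_{\Bm\in\bZ_j^d}\tau_\Bm\psi(2^j\Bx-\Bm),\qquad\tau\in\{0,1\}^{\bZ_j^d},
\]
belong to $\cF$. Indeed, their derivatives of order $k$ are $\cO(a2^{jk})$, and so their $k$-th moduli of smoothness at step $t$ are $\cO(a\min\{1,(2^jt)^k\})$. By the Gilbert--Varshamov bound, there is a set $\Gamma$ of at least $e^{m/8}$ vectors $\tau$, any two of which differ in at least $m/4$ places. For a suitable $c$, the hypothesis gives $\phi_\tau\in\NN_d(W)$ with $\|f_\tau-\phi_\tau\|_1\le a/128$.

The functions $f_\tau/a$, $\tau\in\Gamma$, take values in $[0,1]$ and have mutual $L^1$ distances at least $1/8$. So the functions $\clip(\phi_\tau/a)$ have mutual distances at least $1/8-1/64>1/10$. This proves the bound on $H_d$.

For $\By\in Q$, let $e(\tau,\By)$ be the fraction of indices $\Bm$ at which $\tau_\Bm$ differs from the indicator of $\phi_\tau(2^{-j}(\Bm+\By))>a/2$. At each such point the error is at least $a/2$, so the mean of $e(\tau,\cdot)$ over $Q$ is at most $1/32$. Hence there is one $\By$ such that $e(\tau,\By)\le1/16$ for at least half of the vectors $\tau\in\Gamma$. These vectors give distinct sign patterns on the grid. By the Sauer--Shelah lemma, the pseudo-dimension $v$ of $\NN_d(W)$ on $\bZ_j^d$ satisfies $(em/v)^v\ge e^{m/8}/2$. Since $m\ge200$, this implies $v\ge m/100\ge n$.
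\end{proof}

\begin{corollary}\label{cor:exponent}
For every Borel activation $\rho$ and every ball $\cF$,
\[
\limsup_{W\to\infty}\frac{\log(1/E(W))}{\log W}=\kappa\,\frac\mu d .
\]
The same holds with lower limits in place of upper limits, both here and in \eqref{kappa}.
\end{corollary}
\begin{proof}
Let $n_W=V(W,\lceil\log^2W\rceil)$. By (\ref{TV}) and part (a), $E(CW\log^6W)\le Cn_W^{-\mu/d}$ for large $W$. Since $E$ is non-increasing, this gives ``$\ge$'' for both limits. Conversely, fix $0<\lambda<\infty$. If $W$ is large and $n_W<W^\lambda$, then part (b) with $n=\lceil W^\lambda\rceil$ shows that $E(W)\ge cn^{-\mu/d}$. This gives ``$\le$''.
\end{proof}

\begin{remark}
We always have $\kappa\ge2$, by the ReLU construction of \citet[Theorem 4.3]{yang2022}. Known bounds on the pseudo-dimension give $\kappa=2$ for piecewise polynomial $\rho$ with finitely many pieces, and $\kappa\le4$ for the logistic sigmoid \citep[Chapter 8]{anthony1999}.
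\end{remark}

\subsection{Existence of lower bounds}

We now state the main theorem. Note that the entropy is taken with respect to the Lebesgue measure and over all real weights.

\begin{theorem}[Lower bounds and entropy]\label{thm:entropy}
For every Borel activation $\rho$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For some ball $\cF$, there are $c,\alpha>0$ such that $E(W)\ge cW^{-\alpha}$ for all $W\in\bN$.
\item The same holds for every ball $\cF$.
\item $\kappa<\infty$.
\item $H_1(W,1/10)$ is bounded by a polynomial in $W$.
\item $H_d(W,\gamma)$ is bounded by a polynomial in $W$, $d$ and $\log(1/\gamma)$.
\end{enumerate}
In this case, for every $\lambda>\kappa$ there is $C=C(\rho,\lambda)$ such that
\begin{equation}\label{entropy bound}
H_d(W,\gamma)\le C\,W^{\lambda^2-\lambda+1}\,d^{\lambda-1}\log^\lambda(2d/\gamma),\qquad W,d\in\bN,\quad0<\gamma\le1 .
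\end{equation}
For all fixed $d$ and $\gamma\le1/10$, we then have
\begin{equation}\label{exponents}
\kappa\le\limsup_{W\to\infty}\frac{\log H_d(W,\gamma)}{\log W}\le\kappa^2-\kappa+1 .
\end{equation}
\end{theorem}

The hard implication is from (iii) to (v). The networks could differ from each other only on extremely fine scales. The points that tell them apart would then have too many digits to be written down, and Lemma \ref{address} would be of no use. The next theorem excludes this. It says that if networks approximate smooth functions only at a polynomial rate, then the networks are themselves approximated by piecewise constants at an algebraic rate, uniformly in the weights.

\begin{theorem}[A lower bound forces regularity]\label{thm:regular}
Let $\kappa<\lambda<\infty$. There is $c=c(\rho,\lambda)>0$ such that, for all $W,d,j\in\bN$ and $h\in\cH_d(W)$,
\[
\|h-P_jh\|_1\le2d\cdot2^{-sj},\qquad s=cW^{1-\lambda}.
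\]
\end{theorem}

For ReLU, where $\kappa=2$, the power of $W$ is essentially sharp. A network of size $\cO(j)$ computes a triangle wave with $2^j$ periods, for which the left side is $1/4$. Both theorems are proved in section \ref{sec:proof_entropy}.

\subsection{Exponential rates}

For continuous activations, a mild excess of capacity at one fixed size already gives exponential convergence. Let $\Sigma_k$ be the closed set of points that have no neighborhood on which $\rho$ is of class $C^k$.

\begin{theorem}[Exponential convergence]\label{thm:exp}
Let $\rho$ be continuous, and assume one of the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For some fixed $d_0$ and $W_0$, the entropy $H_{d_0}(W_0,\gamma)$ is not bounded by a polynomial in $1/\gamma$. This holds in particular if $\cH_{d_0}(W_0)$ is not precompact in $L^1$.
\item For some $k\in\bN$, the set $\Sigma_k$ has positive Hausdorff dimension.
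\item On some open interval, $\rho$ is $C^2$ and not affine. Moreover, there are an architecture $\phi_\theta$ with parameters $\theta\in\bR^m$ and points $\Bx_0,\dots,\Bx_m$ such that the vectors $(\phi_\theta(\Bx_0),\dots,\phi_\theta(\Bx_m))$ are dense in a nonempty open subset of $\bR^{m+1}$.
\end{enumerate}
Then networks of size $\cO(\log n)$ fit arbitrary real labels on $[n]$ to arbitrary accuracy, and for every ball $\cF$ there are $C,c>0$ such that
\[
E(W)\le Ce^{-cW},\qquad W\in\bN .
\]
\end{theorem}

The proof is in section \ref{sec:proof_exp}. Every non-constant continuous periodic function satisfies (a), because its dilates converge weakly but not strongly. For a class of periodic activations, \citet{yarotsky2020} obtained the rate $e^{-c\sqrt W}$. Condition (b) holds for all nowhere differentiable functions, for their iterated integrals, and for the Cantor function. Condition (c) is related to Proposition 6.6 of \citet{yang2022}, by which a ReLU architecture cannot interpolate more real labels than it has parameters. Under the smoothness assumption in (c), a single label in excess leads to exponentially many. Part (b) also gives a necessary condition for a lower bound that can be checked on $\rho$ alone.

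\begin{corollary}
Let $\rho$ be continuous, and suppose that $E(W)$ does not decay exponentially for some ball $\cF$. Then, for every $k$, the function $\rho$ is $C^k$ outside a closed set of Hausdorff dimension zero.
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have shown that capacity is the only obstruction to fast approximation of Sobolev and Besov functions. For ReLU networks, \citet{yang2022} found that their construction and their pseudo-dimension bound agree up to logarithmic factors. By Theorem \ref{thm:rate}, such an agreement holds for every activation, once the pseudo-dimension is measured on inputs with few digits. It is enough to shatter one such set, of any shape and in any dimension, to obtain the corresponding approximation rates. We do not determine $\kappa$ for the logistic sigmoid, but we show that its approximation exponent and its capacity exponent are the same unknown.

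Theorem \ref{thm:entropy} also has a statistical meaning. Under a fixed input distribution, sample complexity is governed by metric entropy \citep{benedek1991,yangbarron1999}. Thus no choice of activation can combine super-polynomial approximation rates with polynomial sample complexity for the full class of networks. Conversely, an activation for which polynomial sample complexity fails under the uniform distribution beats every algebraic rate along a sequence of sizes. Since (\ref{entropy bound}) is polylogarithmic in $1/\gamma$, it also applies to input distributions on the cube with density at most $A$, at a cost polynomial in $\log A$.

The results have some limitations. We do not know whether the first inequality in (\ref{exponents}) is always an equality. The loss in our proof comes from the factor $b$ in the size in Lemma \ref{address}. The constructions use ReLU neurons and skip connections, and they give no control on the magnitude or precision of the weights. When these are restricted, the lower bounds of \citet{li2026} apply.

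Some of the ideas come from other areas. Lemma \ref{box} is a continuous analogue of the discrepancy bound of \citet{babai1992} for the generalized inner product, and the proof of Proposition \ref{oscillation} is a counting argument for quasi-random hypergraphs \citep{chung1990}. The tree in Lemma \ref{filling} generalizes the dichotomy-based lookup of \citet{yarotsky2020}. Theorem \ref{thm:exp}(b) parallels the generic smoothness theorem of \citet{hieronymi2021} in model theory, which also uses higher differences, and the passage to a linear image of a Cartesian power follows \citet{edgar2003}.

\section{Proof of Theorem \ref{thm:si}}\label{sec:proof_si}

We first reduce the approximation of $g$ to fitting its coefficients. This reduction is the one used by \citet{yang2022}. We split the shifts into families with separated supports, which gives a uniform bound directly.

\begin{proposition}\label{lookup}
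Let $j\in\bN$ and $0<\epsilon\le1/2$. Suppose that every function $[2^{jd}]\to[-1,1]$ can be fitted to accuracy $\epsilon$ by a function in $\NN_1(W')$. Then every $g\in\cS_j(\varphi,M)$ is approximated on $[0,1]^d$ with uniform error $CM\epsilon$ by a network of size $C(W'+j+\log(1/\epsilon)+W_\varphi(\epsilon))$, where $C$ depends only on $d$ and the support of $\varphi$.
\end{proposition}
\begin{proof}
We may take $M=1$. Choose an integer $K\ge8$ such that $\varphi$ vanishes outside $[-K/8,K/8]^d$. Sorting the shifts by their residues modulo $K$, we have $g=\sum_{\Bk\in[K]^d}g_\Bk$, where
\[
g_\Bk(\Bx)=\sum_{\Bm\in\bZ^d}c_{\Bk+K(\Bm-\Bone)}\,\varphi(K(\Bt-\Bm)),\qquad\Bt=\frac{2^j\Bx-\Bk}{K}+\Bone,
\]
and $\Bone=(1,\dots,1)$. It suffices to treat one $g_\Bk$. For $\Bx\in[0,1]^d$, the coordinates of $\Bt$ lie in $(0,2^{j-3}+1]$. Put
\[
\Delta=\max_i\dist(t_i,\bZ),\qquad\chi=\clip(2-8\Delta).
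\]
By Lemma \ref{tools}(c), $\chi$ is computed with size $\cO(j)$. At most one term of $g_\Bk(\Bx)$ is nonzero, and none is if $\Delta>1/8$. Therefore $|g_\Bk|\le\chi$.

If $\Delta\le1/4$, the lattice point $\Bm$ nearest to $\Bt$ belongs to $\bZ_j^d$. It is found by applying Lemma \ref{tools}(b) to the numbers $t_i+1/4$. From the index $\sum_i2^{j(i-1)}m_i$, a network of size $W'$ returns the coefficient $c_{\Bk+K(\Bm-\Bone)}$ to accuracy $\epsilon$. A network of size $W_\varphi(\epsilon)$ returns $\varphi(K(\Bt-\Bm))$ to accuracy $\epsilon$. We multiply the two results by Lemma \ref{tools}(d). This gives a network $\psi$ with $|\psi-g_\Bk|\le4\epsilon$ wherever $\Delta\le1/4$.

Finally, output $\max\{-\chi,\min\{\chi,\psi\}\}$. Since $|g_\Bk|\le\chi$, this truncation does not increase the error. Where $\Delta>1/4$, both the output and $g_\Bk$ are zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:si}]
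By Lemma \ref{address}, every binary function on $[2^{jd}]$ is computed with size $\cO(Wbjd)$. A function with values in $[-1,1]$ is within $\epsilon$ of an affine combination of $\lceil\log(2/\epsilon)\rceil$ binary functions. So Proposition \ref{lookup} applies with $W'=\cO(Wbjd\log(1/\epsilon))$.
\end{proof}

\section{Proofs of Theorems \ref{thm:entropy} and \ref{thm:regular}}\label{sec:proof_entropy}

The argument has three parts.
\begin{enumerate}[itemsep=0pt]
\item We generate $N^r$ random points from $\cO(N)$ real parameters, where $r$ is a large constant, and prove a decorrelation estimate for them.
\item We show that a function with fine oscillations takes every binary pattern on these points. If the function is a network, we obtain a table of length $N^r$ at additional cost $\cO(N)$. This is impossible for large $N$ when $r>\kappa$, and Theorem \ref{thm:regular} follows.
\item We use Theorem \ref{thm:regular} to move the entropy to a grid, where Lemma \ref{address} applies.
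\end{enumerate}

\subsection{A decorrelation estimate}

Fix an integer $r\ge2$, put $m=r(2^r+2)$, and define
\[
\Psi(\By_1,\dots,\By_r)=\sum_{l=1}^m\prod_{k=1}^ry_{k,l},\qquad\By_k=(y_{k,1},\dots,y_{k,m})\in[0,1]^m .
\]

\begin{lemma}\label{box}
Let $u:\bR\to[-1,1]$ be a Borel function with $|\int_Iu|\le\eta$ for every bounded interval $I$. For $1\le k\le r$, let $a_k$ be a Borel function of $(\By_1,\dots,\By_r)$ with $|a_k|\le1$ that does not depend on $\By_k$. If $\By_1,\dots,\By_r$ are independent and uniform on $[0,1]^m$, then
\[
\Big|\bE\Big[u(\Psi(\By_1,\dots,\By_r))\prod_{k=1}^ra_k\Big]\Big|\le(A_r\eta)^{2^{-r}},
\]
where $A_r$ depends only on $r$.
\end{lemma}
\begin{proof}
Apply the Cauchy--Schwarz inequality $r$ times. The $k$-th application removes the factors coming from $a_k$ and replaces $\By_k$ by two independent copies $\By_k^0,\By_k^1$. We find that the $2^r$-th power of the left side is at most
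\begin{equation}\label{cube}
\bE\prod_{\omega\in\{0,1\}^r}u(Z_\omega),\qquad Z_\omega=\Psi(\By_1^{\omega_1},\dots,\By_r^{\omega_r}).
\end{equation}
We claim that $Z=(Z_\omega)_\omega\in\bR^{2^r}$ has a compactly supported $C^1$ density $D$. Granting this, write (\ref{cube}) as $\int D(z)\prod_\omega u(z_\omega)\,dz$ and integrate by parts in one coordinate. A primitive of $u$ is bounded by $\eta$, so (\ref{cube}) is at most $\eta\int|\nabla D|$, as required.

To prove the claim, we use an elementary estimate. Let $R(s_1,\dots,s_k)$ be affine in each variable, and let $a\ne0$ be the coefficient of $s_1\cdots s_k$. For independent uniform variables $s_i\in[0,1]$ and $\delta>0$,
\begin{equation}\label{sublevel}
\bP\big(|R|<|a|\delta^k\big)\le2k\delta .
\end{equation}
This is trivial for $k=0$. For $k\ge1$, write $R=s_kR_1+R_0$. By induction, $|R_1|\ge|a|\delta^{k-1}$ outside an event of probability at most $2(k-1)\delta$. When this inequality holds, the values of $s_k$ with $|R|<|a|\delta^k$ have measure at most $2\delta$. This proves (\ref{sublevel}).

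The vector $Z$ is a sum of $m$ independent copies of $Z'=(\prod_ks_k^{\omega_k})_\omega$, where $s_k^0,s_k^1$, $1\le k\le r$, are $2r$ independent uniform variables on $[0,1]$. Let $\xi\in\bR^{2^r}$ be nonzero, and choose $\omega$ with $|\xi_\omega|=\|\xi\|_{\ell^\infty}$. Write $s_k$ for the variable $s_k^{\omega_k}$, and fix the other $r$ variables. Then $\xi\cdot Z'=s_rR+R_0$, where $R$ and $R_0$ depend only on $s_1,\dots,s_{r-1}$, and $R$ is affine in each variable with top coefficient $\xi_\omega$. We have $|\int_0^1e^{is_rR}ds_r|\le\min\{1,2/|R|\}$. By (\ref{sublevel}) with $\delta=|\xi_\omega|^{-1/r}$,
\[
\big|\bE e^{i\xi\cdot Z'}\big|\le2(r-1)\delta+\frac{2}{|\xi_\omega|\delta^{r-1}}=2r\|\xi\|_{\ell^\infty}^{-1/r}.
\]
By the choice of $m$, the characteristic function of $Z$ is $\cO(|\xi|^{-2^r-2})$. It remains integrable on $\bR^{2^r}$ after multiplication by $1+|\xi|$. So $Z$ has a $C^1$ density, and this density is supported in $[0,m]^{2^r}$.
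\end{proof}

\subsection{From oscillation to tables}

\begin{proposition}\label{oscillation}
For every integer $r\ge2$ there is $C_r\ge1$ with the following property. Let $N\ge2$ be a power of two, $n=N^r$ and $0<\gamma\le1$. Suppose that some $h\in\cH_1(W)$ and $j\in\bN$ satisfy
\[
\|h-P_jh\|_1\ge\gamma,\qquad j\ge C_r\,n\log(2/\gamma).
\]
Then $T(W+C_rNB)\ge Bn$ for every $B\in\bN$.
\end{proposition}
\begin{proof}
Since $h=\int_0^11_{\{h>\theta\}}d\theta$, there is $\theta$ such that $g=1_{\{h>\theta\}}$ satisfies $\|g-P_jg\|_1\ge\gamma$. Put
\[
g_1=g,\qquad g_0=1-g,\qquad\bar g_\beta=P_jg_\beta,\qquad u=g_1-\bar g_1,\qquad w=\min\{\bar g_0,\bar g_1\},
\]
and extend these functions from $[0,1)$ to $\bR$ with period $1$. As $g$ takes only the values $0$ and $1$, we have $\|u\|_1=2\int_0^1\bar g_0\bar g_1$. Also, $u$ has mean zero on each dyadic interval of length $2^{-j}$. Hence
\begin{equation}\label{uw}
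\int_0^1w\ge\gamma/2,\qquad\Big|\int_Iu\Big|\le2^{1-j}\quad\text{for every bounded interval }I.
\end{equation}

\emph{Step 1: every pattern occurs.} Let $t\in[0,1]$ and $Y_{k,i}\in[0,1]^m$, for $1\le k\le r$ and $i\in[N]$, be independent and uniform. For $\Bi=(i_1,\dots,i_r)\in[N]^r$, let $x_\Bi$ be the fractional part of
\[
t+\Psi(Y_{1,i_1},\dots,Y_{r,i_r}).
\]
Because of the shift $t$, each $x_\Bi$ is uniform on $[0,1)$. Fix $\tau:[N]^r\to\{0,1\}$. The probability that $g(x_\Bi)=\tau_\Bi$ for all $\Bi$ equals $\bE\prod_\Bi g_{\tau_\Bi}(x_\Bi)$.

We replace the $n$ factors $g_{\tau_\Bi}$ by $\bar g_{\tau_\Bi}$, one at a time. Replacing the factor with index $\Bi$ changes the expectation by
\[
\pm\bE\Big[u(x_\Bi)\prod_{\Bi'\ne\Bi}f_{\Bi'}(x_{\Bi'})\Big],
\]
where each $f_{\Bi'}$ has values in $[0,1]$. Condition on $t$ and on all vectors other than $Y_{1,i_1},\dots,Y_{r,i_r}$. Every $\Bi'\ne\Bi$ has $i'_k\ne i_k$ for some $k$, and then $x_{\Bi'}$ does not depend on $Y_{k,i_k}$. Group the factors by the first such $k$, and apply Lemma \ref{box} to $u(t+\cdot)$. By (\ref{uw}), the change is at most $(A_r2^{1-j})^{2^{-r}}$ in absolute value. Since $\bar g_{\tau_\Bi}\ge w$, we obtain
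\begin{equation}\label{telescope}
\bE\prod_\Bi g_{\tau_\Bi}(x_\Bi)\ge\bE\prod_\Bi w(x_\Bi)-n(A_r2^{1-j})^{2^{-r}} .
\end{equation}

To bound the main term, let $J_k$ be the expectation of the product of $w(x_\Bi)$ over those $\Bi$ with $i_1=\dots=i_k=0$. Thus $J_0$ is the main term and $J_r=\int_0^1w$. The product defining $J_{k-1}$ splits into $N$ groups according to the value of $i_k$. Conditionally on all variables other than $Y_{k,0},\dots,Y_{k,N-1}$, these groups are independent and identically distributed. Jensen's inequality gives $J_{k-1}\ge J_k^N$. Hence $J_0\ge(\gamma/2)^n$. If $C_r$ is large enough, the assumption on $j$ makes the right side of (\ref{telescope}) positive. So, for every $\tau$, there is a choice of $t$ and $(Y_{k,i})$ with $g(x_\Bi)=\tau_\Bi$ for all $\Bi$.

\emph{Step 2: the network.} Fix such a choice. The map $\Bi\mapsto x_\Bi$ is computed with size $\cO(N)$, with a constant depending on $r$. Indeed, to multiply a signal $z\in[0,1]$ by the $l$-th coordinate of $Y_{k,i_k}$, we form the $N$ possible products, which are linear in $z$, and select one by Lemma \ref{tools}(a). Doing this $mr$ times gives $z'=t+\Psi\in[0,m+1]$. Since $z'$ takes finitely many values, its integer part equals $\sum_{a=1}^{m+1}\clip(A(z'-a)+1)$ for large $A$.

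Now let a binary table of length $Bn$ be given. By Lemma \ref{tools}(b), we split its argument into a block number in $[B]$ and an index $\Bi\in[N]^r$. For each block, we choose the parameters given by Step 1 and compute the point $x_\Bi$. We select the point $x$ of the correct block and output $\clip(A'(h(x)-\theta))$. For large $A'$, this equals $g(x)$ at all the finitely many points that occur. The network $h$ is used only once, so the total size is at most $W+C_rNB$ after enlarging $C_r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regular}}

We first reduce to one variable. Let $P_j^{(i)}$ average in the $i$-th variable only. These operators are contractions on $L^1$, and their product is $P_j$. Hence $\|h-P_jh\|_1\le\sum_i\|h-P_j^{(i)}h\|_1$. The restriction of $h\in\cH_d(W)$ to a line parallel to an axis belongs to $\cH_1(W)$. By Fubini's theorem, for every activation,
\begin{equation}\label{lines}
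\sup_{h\in\cH_d(W)}\|h-P_jh\|_1\le d\sup_{h\in\cH_1(W)}\|h-P_jh\|_1 .
\end{equation}

Fix $\lambda_0\in(\kappa,\lambda)$. For large $W$, we have $V(W,\lceil\log^2W\rceil)\le W^{\lambda_0}<2^{\log^2W}$. By (\ref{TV}) and the monotonicity of $T$, there is $A\ge1$ with
\begin{equation}\label{Tbound}
T(W)\le AW^{\lambda_0},\qquad W\ge1 .
\end{equation}
Choose an integer $r>\lambda_0$ so large that $(\lambda_0-1)r/(r-\lambda_0)\le\lambda-1$. Given $W$, let $N\ge2$ be the least power of two with
\[
WN^r>A(2C_rNW)^{\lambda_0}.
\]
Then $N^{r-\lambda_0}\le CW^{\lambda_0-1}$, and so $N^r\le CW^{\lambda-1}$. By (\ref{Tbound}), the conclusion of Proposition \ref{oscillation} is false for this $N$ and $B=W$. Therefore, if $h\in\cH_1(W)$ and $\gamma=\|h-P_jh\|_1>0$, then $j<C_rN^r\log(2/\gamma)$. This means that $\gamma<2\cdot2^{-j/(C_rN^r)}$. Together with (\ref{lines}), this proves the theorem. \qed

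\subsection{Proof of Theorem \ref{thm:entropy}}

Conditions (i), (ii) and (iii) are equivalent by Corollary \ref{cor:exponent}. The same corollary and Theorem \ref{thm:rate}(b) give the first inequality in (\ref{exponents}), whether or not $\kappa$ is finite. So (iv) implies (iii). Clearly (v) implies (iv). It remains to prove (\ref{entropy bound}) for $\kappa<\lambda<\infty$, since this gives (v) and the second inequality in (\ref{exponents}).

We first bound the pseudo-dimension at every precision:
\begin{equation}\label{Vbound}
V(W,b)\le CW^\lambda b^{\lambda-1},\qquad W,b\in\bN .
\end{equation}
We may assume that $k=\lfloor\log V(W,b)\rfloor\ge1$. Lemma \ref{address} and (\ref{Tbound}) give $b2^k\le C(Wbk)^{\lambda_0}$. This implies first that $k=\cO(\log(2Wb))$, and then that $2^k\le CW^{\lambda_0}b^{\lambda_0-1}\log^{\lambda_0}(2Wb)$. Since $\lambda_0<\lambda$, we get (\ref{Vbound}).

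Let $\cG\subseteq\cH_d(W)$ be a finite set with mutual distances at least $\gamma$. By Theorem \ref{thm:regular}, there is
\[
j\le CW^{\lambda-1}\log(2d/\gamma)
\]
such that $\|h-P_jh\|_1\le\gamma/16$ for all $h\in\cG$. For $\By\in[0,1)^d$, let $\|f\|_\By$ be the mean of $|f|$ over the grid $2^{-j}(\bZ_j^d+\By)$. The mean of $\|f\|_\By$ over $\By$ is $\|f\|_1$. By averaging over $\cG$ and Markov's inequality, there are $\By$ and $\cG'\subseteq\cG$ with $|\cG'|\ge|\cG|/2$ such that $\|h-P_jh\|_\By\le\gamma/8$ for all $h\in\cG'$. The two norms agree on the range of $P_j$. Hence, for distinct $h,h'\in\cG'$,
\[
\|h-h'\|_\By\ge\|P_jh-P_jh'\|_1-\frac\gamma4\ge\gamma-\frac\gamma8-\frac\gamma4>\frac\gamma2 .
\]
We now use the packing theorem of \citet{haussler1995}: if a class of functions with values in $[0,1]$ has pseudo-dimension $v$, then for any probability measure, a subset with mutual $L^1$ distances greater than $\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ elements. On our grid, the class $\cH_d(W)$ has $v\le V(W+C,jd)$. By (\ref{Vbound}),
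\[
\log|\cG|\le CW^\lambda(jd)^{\lambda-1}\log(2/\gamma)\le CW^{\lambda+(\lambda-1)^2}d^{\lambda-1}\log^\lambda(2d/\gamma).
\]
This is (\ref{entropy bound}). \qed

\section{Proof of Theorem \ref{thm:exp}}\label{sec:proof_exp}

In this section $\rho$ is continuous, and so are all networks. We call a map $G:[0,1]^a\to\bR^b$ \emph{$\delta$-filling} if every point of $[0,1]^b$ is within $\ell^\infty$ distance $\delta$ of its image. Clipping the coordinates of $G$ preserves this property. We shall show that each of the three assumptions implies the following condition.
\begin{enumerate}
\item[(F)] There are $m,W_1\in\bN$ such that, for every $\delta>0$, some network $[0,1]^m\to\bR^{m+1}$ of size at most $W_1$ is $\delta$-filling.
\end{enumerate}
Since rescaling the inputs is free, the domain in (F) may be any cube, and it may depend on $\delta$.

\begin{lemma}\label{filling}
Assume \textup{(F)}. There is $C$ such that, for all $k\in\bN$ and $\epsilon>0$, every function $[2^k]\to\bR$ is fitted to accuracy $\epsilon$ by a network of size $Ck$.
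\end{lemma}
\begin{proof}
We clip all maps, so that they take values in unit cubes. By uniform continuity, if $F$ is continuous and $\epsilon/2$-filling, then $F\circ G$ is $\epsilon$-filling whenever $G$ is $\delta$-filling with $\delta$ small enough in terms of $F$. Adding identity coordinates to the maps in (F), we get a chain
\[
[0,1]^m\to[0,1]^{m+1}\to\dots\to[0,1]^{2m}.
\]
Choose its maps from the last to the first. For every $\delta$, we obtain a $\delta$-filling network $(G^0,G^1):[0,1]^m\to[0,1]^m\times[0,1]^m$ whose size is bounded independently of $\delta$.

We claim that, for all $k$ and $\epsilon$, there are $k$ such pairs $(G_l^0,G_l^1)$ for which
\[
D_k(\Bu)=\big(G_k^{v_k}\circ\dots\circ G_1^{v_1}(\Bu)\big)_{v\in\{0,1\}^k}\in[0,1]^{m2^k}
\]
is $\epsilon$-filling. The case $k=1$ has been shown. If $D_k$ is $\epsilon/2$-filling, then so is $(\Bu,\Bu')\mapsto(D_k(\Bu),D_k(\Bu'))$. Precomposing this map with a new pair gives an $\epsilon$-filling map $D_{k+1}$. This proves the claim.

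After rescaling, the labels lie in $[0,1]$. Choose $\Bu$ such that, for every $v$, the first coordinate of the $v$-th block of $D_k(\Bu)$ is within $\epsilon$ of the $v$-th label. The network extracts the digits $v$ of its input and starts from the constant $\Bu$. In step $l$, it applies $G_l^0$ and $G_l^1$ and keeps the result indicated by $v_l$. Its size is $\cO(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Assume (F) for the moment. By Lemma \ref{filling}, Proposition \ref{lookup} applies with $W'=\cO(jd)$ for every $\epsilon$. Take $\epsilon=2^{-(\mu+d)j}$ and use Lemma \ref{spline}. This gives $E(Cj)\le C2^{-\mu j}$ for all $j$, which is the stated rate. It remains to derive (F).

\emph{Case (a).} Suppose that, for some $s>0$ and all large $j$, every $h\in\cH_1(W_0)$ satisfies $\|h-P_jh\|_1\le2^{-sj}$. By (\ref{lines}), $\cH_{d_0}(W_0)$ then lies within $\gamma/4$ of the $[0,1]$-valued step functions on a fixed partition into $\cO(\gamma^{-d_0/s})$ cubes. So its entropy is polynomial in $1/\gamma$, contrary to (a). Hence, for every $s>0$, there are arbitrarily large $j$ and functions $h\in\cH_1(W_0)$ with $\|h-P_jh\|_1>\gamma:=2^{-sj}$.

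On at least a fraction $\gamma/2$ of the closed dyadic intervals of length $2^{-j}$, such an $h$ has oscillation at least $\gamma/2$. Let $K=\lceil4/\gamma\rceil\le5/\gamma$. By continuity, the image of each of these intervals contains one of the intervals $[i/K,(i+1)/K]$, $i\in[K]$. Fix the most frequent $i$, and call a dyadic interval of length $2^{-j}$ \emph{good} if $Kh-i$ takes all values in $[0,1]$ on it. The good intervals have total length at least $\gamma^2/10$.

Given $a\in\bN$, choose $s$ with $2^{-2sa}>1-2^{-a}$, and then $j$ as above so large that
\[
\gamma^2/10>(1-2^{-a})^{\lfloor j/a\rfloor}.
\]
Then there is a dyadic interval $I$ of length $2^{-la}$, with $0\le l<\lfloor j/a\rfloor$, all of whose $2^a$ equal parts contain a good interval. Otherwise, the total length of the dyadic intervals of length $2^{-la}$ that contain a good interval would shrink at least by the factor $1-2^{-a}$ each time $l$ increases, contradicting the last inequality. Let $L:[0,1]\to I$ be an affine bijection. The map $x\mapsto(x,Kh(L(x))-i)$ is $2^{-a}$-filling and has size $W_0+\cO(1)$. So (F) holds with $m=1$.

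\emph{Case (b).} Let $\Delta_\eta f(x)=f(x+\eta)-f(x)$, and let $I$ be an open interval that meets $\Sigma_k$. We claim that $\Delta_\eta^{k+2}\rho$ takes both positive and negative values on $I$ for all sufficiently small $\eta>0$. Otherwise, it has one fixed weak sign on $I$ along a sequence $\eta\to0$. Since $\eta^{-k-2}\Delta_\eta^{k+2}\rho\to\rho^{(k+2)}$ in the sense of distributions, $\rho^{(k+2)}$ has one sign on $I$. Then $\rho^{(k)}$ is convex or concave on $I$, and hence continuous. So $\rho\in C^k(I)$, a contradiction.

Choose a compact set $S\subseteq\Sigma_k$ with $\dim_HS>0$, and $m_0\in\bN$ with $m_0\dim_HS>1$. Then $\dim_HS^{m_0}>1$. By the Marstrand--Mattila projection theorem, a compact set of dimension greater than one has a projection to a line with positive Lebesgue measure \citep[Chapters 8 and 9]{mattila1995}. By the Steinhaus theorem, the difference set of this projection contains an interval. Hence, with $m=2m_0$, there is an affine map $L:\bR^m\to\bR$ with $L(S^m)\supseteq[0,1]$.

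Given $\delta>0$, cover $S$ by finitely many open intervals of length $\delta$, each meeting $S$. By the claim, we can choose one small $\eta$ and then a large $A$ such that $g=A\Delta_\eta^{k+2}\rho$ takes all values in $[0,1]$ on each of these intervals. The network
\[
G(\Bu)=\big(L(\Bu),g(u_1),\dots,g(u_m)\big)
\]
has size $\cO(mk)$. Given $(\alpha,\beta_1,\dots,\beta_m)\in[0,1]^{m+1}$, choose $\Bx\in S^m$ with $L(\Bx)=\alpha$, and then $u_i$ with $|u_i-x_i|\le\delta$ and $g(u_i)=\beta_i$. We have $|L(\Bu)-\alpha|\le C\delta$, where $C$ depends only on $L$. This proves (F).

\emph{Case (c).} Let $G(\theta)=(\phi_\theta(\Bx_0),\dots,\phi_\theta(\Bx_m))$. After an affine change of the outputs, the closure of $G(\bR^m)$ contains $[0,1]^{m+1}$. So, for every $\delta$, the map $G$ is $\delta/2$-filling on some compact cube. As a function of $\theta$, it is computed by a fixed network that has product gates in addition to neurons. Choose a point $a$ near which $\rho$ is $C^2$ and at which $\rho''(a)\ne0$. Then
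\[
z^2=\lim_{\eta\to0}\frac{\rho(a+\eta z)-2\rho(a)+\rho(a-\eta z)}{\eta^2\rho''(a)}
\]
locally uniformly, and $4xy=(x+y)^2-(x-y)^2$. Replacing each product gate in this way, we approximate $G$ on the cube to accuracy $\delta/2$ by a network whose size does not depend on $\delta$. This proves (F).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Achour et~al.(2022)]{achour2022}
E.~M. Achour, A.~Foucault, S.~Gerchinovitz, and F.~Malgouyres. A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Anthony and Bartlett(1999)]{anthony1999}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Babai et~al.(1992)]{babai1992}
L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.}, 45, 1992.

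\bibitem[Bartlett et~al.(1998)]{bartlett1998}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

\bibitem[Benedek and Itai(1991)]{benedek1991}
G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.}, 86, 1991.

\bibitem[Chung and Graham(1990)]{chung1990}
F.~R.~K. Chung and R.~L. Graham. Quasi-random hypergraphs. \emph{Random Structures Algorithms}, 1, 1990.

\bibitem[DeVore and Popov(1988)]{devore1988}
R.~A. DeVore and V.~A. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.}, 305, 1988.

\bibitem[Edgar and Miller(2003)]{edgar2003}
G.~A. Edgar and C.~Miller. Borel subrings of the reals. \emph{Proc. Amer. Math. Soc.}, 131, 2003.

\bibitem[Goldberg and Jerrum(1995)]{goldberg1995}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

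\bibitem[Haussler(1995)]{haussler1995}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.

\bibitem[Hieronymi and Walsberg(2021)]{hieronymi2021}
P.~Hieronymi and E.~Walsberg. A tetrachotomy for expansions of the real ordered additive group. \emph{Selecta Math.}, 27, 2021.

\bibitem[Karpinski and Macintyre(1997)]{karpinski1997}
M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.}, 54, 1997.

\bibitem[Kratsios et~al.(2026)]{kratsios2026}
A.~Kratsios, G.~Cousins, H.~S\'aez de Oc\'ariz Borde, B.~J. Kim, and S.~Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.

\bibitem[Li et~al.(2026)]{li2026}
B.~Li, Z.~Shen, H.~Yang, and S.~Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

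\bibitem[Lu et~al.(2021)]{lu2021}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.

\bibitem[Maiorov and Pinkus(1999)]{maiorovpinkus1999}
V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25, 1999.

\bibitem[Maiorov and Ratsaby(1999)]{maiorovratsaby1999}
V.~Maiorov and J.~Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. \emph{Constr. Approx.}, 15, 1999.

\bibitem[Mattila(1995)]{mattila1995}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Shen et~al.(2021)]{shen2021}
Z.~Shen, H.~Yang, and S.~Zhang. Deep network with approximation error being reciprocal of width to power of square root of depth. \emph{Neural Computation}, 33, 2021.

\bibitem[Siegel(2023)]{siegel2023}
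J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Yang and Barron(1999)]{yangbarron1999}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.

\bibitem[Yang et~al.(2022)]{yang2022}
Y.~Yang, Z.~Li, and Y.~Wang. Approximation in shift-invariant spaces with deep ReLU neural networks. \emph{Neural Networks}, 153, 2022. arXiv:2005.11949.

\bibitem[Yarotsky(2017)]{yarotsky2017}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\bibitem[Yarotsky(2018)]{yarotsky2018}
D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\bibitem[Yarotsky(2021)]{yarotsky2021}
D.~Yarotsky. Elementary superexpressive activations. In \emph{International Conference on Machine Learning}, 2021.

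\bibitem[Yarotsky(2023)]{yarotsky2023}
D.~Yarotsky. Structure of universal formulas. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Yarotsky and Zhevnerchuk(2020)]{yarotsky2020}
D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Zhang et~al.(2022)]{zhang2022}
S.~Zhang, Z.~Shen, and H.~Yang. Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[Zhang et~al.(2024)]{zhang2024}
S.~Zhang, J.~Lu, and H.~Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.}, 25, 2024.

\end{thebibliography}

\end{document}
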